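# Blind Guessing Is Essentially Optimal for Worst-Case Global Circuit Finding in Polynomial Time, Unless NP ⊆ coNP/poly

Claude

*Autonomous unpublished manuscript*

## Abstract

Adolfi, Vilas, and Wareham (2024) showed that, under standard conjectures, efficient methods cannot find minimum sufficient circuits in neural networks with high probability. We determine how far this can be strengthened for circuits that must match the network on all Boolean inputs. Tossing a coin for each of $h$ hidden neurons finds a minimum circuit with probability at least $2^{-h}$. We prove that, unless NP ⊆ coNP/poly, no polynomial-time method can guarantee $(2+\delta)2^{-h}$ for any $\delta>0$. This holds with full access to the weights, even for one hidden layer and nonnegative weights. Under the same assumption, we determine the optimal worst-case success probability for every fixed approximation ratio, within a constant factor for arbitrary weights and a polynomial factor for nonnegative weights. Each optimum is attained without looking at the weights. In contrast, for single-output networks of fixed depth, we give a method that finds minimum circuits for one given input with exponentially greater probability than blind guessing.

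**Keywords:** interpretability; circuit finding; artificial neural networks; computational complexity; randomized algorithms; approximation.

> No, no: I never guess.
>
> Sherlock Holmes (*The Sign of the Four*, 1890)

## Introduction

A researcher who holds an artificial neural network can read every weight, record every neuron, and perform any lesion. Adolfi et al. (2024) questioned whether this access makes reverse-engineering feasible. They formalized the search for a smallest subnetwork that reproduces the network's behavior, *locally* on one input or *globally* on all inputs, and proved both queries hard. They also suggested a link to the empirical finding that popular attribution methods can fail to outperform random baselines (Hooker, Erhan, Kindermans, & Kim, 2019).

Their theorems leave a wide gap between these two observations. A method that succeeds once in a million runs is unreliable, yet on a large network it is vastly better than chance. How much can full access be guaranteed to add to a blind guess?

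We answer this for the global query, assuming NP ⊄ coNP/poly. In polynomial time and in the worst case, full access multiplies the chance of finding a minimum circuit by at most $2+o(1)$. The probabilistic inapproximability result of Adolfi et al. (2024, Theorem 9) can therefore be strengthened until it meets the trivial algorithm.

**Overview.** In **[§1] Circuit Finding and its Baselines**, we review the closest results. In **[§2] Conceptualization and Formalization**, we define the queries and their success probabilities. Our **[§3] Computational Complexity Analyses** supply two tools: one bounds an algorithm's advantage over guessing, and the other stores a hard question in each neuron. The **[§4] Complexity-Theoretic Results** cover exact and approximate solutions, verifiers, and local queries. The **[§5] Discussion** sets out their scope.

## §1 Circuit Finding and its Baselines

**I. Hardness of circuit queries.** Adolfi et al. (2024) established NP-hardness, W[1]-hardness, and several forms of inapproximability. Their sequel treats more queries and reaches the second level of the polynomial hierarchy (Adolfi, Vilas, & Wareham, 2025). Hadad, Katz, and Bassan (2026) obtain provable guarantees by calling a neural network verifier. When sufficiency is monotone, their greedy procedure finds an inclusion-minimal circuit with one call per component. Under our assumption, we show that at most one of these calls can be saved.

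**II. Very small success probabilities.** Paturi and Pudlák (2010) showed that beating guessing exponentially for Boolean circuit satisfiability would give that problem subexponential circuits. Drucker (2013) proved direct product theorems through nondeterministic reductions. He deduced that, unless NP ⊆ coNP/poly, efficient 3-SAT solvers cannot guarantee success probability $2^{-s^{1-\gamma}}$ on formulas of length $s$, for any $\gamma>0$. Amir, Beigel, and Gasarch (2003) derived nonuniform collapses from saving oracle queries.

Our Lemma 1 builds on this work. Its minimax step follows Drucker (2015), and nondeterministic reductions with relative error also appear in Artemenko, Impagliazzo, Kabanets, and Shaltiel (2016). We need a version for arbitrary scores with relative error tending to zero, which we prove in full.

**III. Blind approximation.** Trying small sets and otherwise returning everything is a standard baseline (Bonnet, Lampis, & Paschos, 2018). For monotone problems, Esmer, Kulik, Marx, Neuen, and Sharma (2022) give a better baseline and prove it optimal for membership oracles. Our blind methods are sampling versions of these two. What we add is their conditional optimality when the whole network is visible.

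Exact exponents have usually been derived from the Strong Exponential Time Hypothesis. Recent subexponential satisfiability algorithms contradict that hypothesis (Claude, 2026; OpenAI, 2026), and we do not use it.

## §2 Conceptualization and Formalization

### §2.1 Neural network architecture

**Definition 1 (Multi-layer perceptron).** An *MLP* $\mathcal M$ is a layered network with Boolean inputs, rational weights and biases, ReLU hidden neurons, and step outputs, where $\mathrm{step}(a)=1$ if $a\ge0$ and $0$ otherwise. It has $h$ hidden neurons and $N$ neurons in total. It is *excitatory* if all weights are nonnegative, with no restriction on biases. For $\varepsilon>0$, the class $\mathcal S_\varepsilon$ consists of the MLPs with one hidden layer, one output, and at most $h^\varepsilon$ inputs.

**Definition 2 (Circuit).** A *circuit* $\mathcal C$ is a set of hidden neurons. It computes as $\mathcal M$ does, with all other hidden activations set to zero. It is *globally sufficient* if it agrees with $\mathcal M$ on every input, and *locally sufficient* for $\mathbf x$ if it agrees on $\mathbf x$.

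"Sufficient" means globally sufficient unless stated otherwise. Adolfi et al. (2024) also count input and output neurons and allow inputs to be deleted. Theorem 5 covers that convention. We identify sets with their indicator vectors.

### §2.2 Interpretability queries

Fix a rational ratio $\rho\ge1$.

**Problem 1.** $\rho$-MINIMUMGLOBALLYSUFFICIENTCIRCUIT ($\rho$-MGSC)

*Input:* An MLP $\mathcal M$.

*Output:* A globally sufficient circuit of at most $\rho$ times the minimum size.

**Problem 2.** MINIMUMLOCALLYSUFFICIENTCIRCUIT (MLSC)

*Input:* An MLP $\mathcal M$ and an input $\mathbf x$.

*Output:* A locally sufficient circuit for $\mathbf x$ of minimum size.

**Definition 3 (Method).** A *method* is a randomized polynomial-time algorithm that receives the full description of the instance. It *guarantees* probability $p(h)$ on a class if, for all sufficiently large $h$, it succeeds with at least that probability on every network of the class with $h$ hidden neurons. It is *blind* if it ignores the weights and biases.

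A method can thus simulate polynomially many recordings, lesions, patches, and gradient computations.

Let $H$ be the binary entropy function. Our bounds use the quantities

$$\alpha=\min\{1/2,1/\rho\},\qquad B_\rho(h)=\sum_{k\le h/\rho}\binom hk=2^{H(\alpha)h-O(\log h)},$$

and, for $\rho>1$, $\lambda_\rho=(\rho-1)^{\rho-1}/\rho^\rho$. Implicit constants may depend on $\rho$.

## §3 Computational Complexity Analyses

**Conjecture 1.** NP ⊄ coNP/poly.

If this fails, the polynomial hierarchy collapses to its third level (Yap, 1983). Some assumption is necessary, since P = NP would make both problems tractable.

**Certifying that a set is large.** We use the protocol of Goldwasser and Sipser (1986), amplified and with its coins fixed as advice. Suppose sets $S_\varphi\subseteq\{0,1\}^{\mathrm{poly}(s)}$ are indexed by $\varphi\in\{0,1\}^s$, and a polynomial-size Boolean circuit decides membership given $\varphi$. Then for every $K\ge1$, some polynomial-size nondeterministic circuit accepts every $\varphi$ with $|S_\varphi|\ge K$ and rejects every $\varphi$ with $|S_\varphi|\le K/2$.

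**Advantage over guessing.** Encode Boolean formulas as $s$-bit strings, allowing padding and treating malformed strings as unsatisfiable. For a tuple $\Phi$ of $t$ formulas, let $\chi(\Phi)\in\{0,1\}^t$ mark the satisfiable ones.

A *score* is a polynomial-time function $\mathrm{sc}(z,y)\in[0,1]$, written as a binary fraction, that evaluates an answer $y$ against a truth $z$. Its *blind value* under a distribution $\pi$ on truths is

$$v=\sup_y\ \mathbb E_{z\sim\pi}\,\mathrm{sc}(z,y).$$

**Lemma 1.** Assume Conjecture 1. Fix a score, a randomized polynomial-time algorithm $A$, a constant $c>0$, and a polynomially bounded $t=t(s)$. For each large $s$, let $\pi_s$ be a distribution on $\{0,1\}^t$ with blind value $v\ge2^{-\mathrm{poly}(s)}$. Then for infinitely many $s$ there is a tuple $\Phi$, with $\chi(\Phi)$ in the support of $\pi_s$, such that

$$\mathbb E\,\mathrm{sc}(\chi(\Phi),A(\Phi))\le(1+s^{-c})\,v.$$

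*Proof.* Suppose that no such tuple exists for any large $s$. We construct short certificates of unsatisfiability.

Put $\eta=s^{-c}$, and let $\tau$ be the power of two in $(\eta v/8,\eta v/4]$. For every $z$ and $\Phi$, whether or not $z=\chi(\Phi)$, define

$$P(z,\Phi)=\mathbb E\,\mathrm{sc}(z,A(\Phi)),\qquad F(z,\Phi)=\ln(P(z,\Phi)+\tau).$$

The values of $F$ lie in an interval of length $\ln(1+1/\tau)\le\mathrm{poly}(s)$. Let $\mathcal F$ be the finite family of functions of one formula obtained from $F$ by fixing $z$ and all but one position of $\Phi$.

*Step 1: separating two distributions.* Let $D_1$ and $D_0$ be any distributions on satisfiable and unsatisfiable formulas, respectively. Independently draw $z\sim\pi_s$, and $\varphi_i\sim D_1$ and $\psi_i\sim D_0$ for $i\in[t]$. Let $\Phi^j$ hold $\psi_i$ at the positions $i\le j$ with $z_i=0$, and $\varphi_i$ elsewhere.

The tuple $\Phi^0$ is independent of $z$, so $\mathbb E P(z,\Phi^0)\le v$. Jensen's inequality gives $\mathbb E F(z,\Phi^0)\le\ln((1+\eta/4)v)$. At the other end, $\chi(\Phi^t)=z$, so our supposition gives $F(z,\Phi^t)\ge\ln((1+\eta)v)$. The total expected increase is at least $\eta/4$.

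Some step $j$ therefore increases the expectation by at least $\gamma=\eta/(4t)$. Fix $z$ and the other positions so that the conditional increase is at least $\gamma$. Necessarily $z_j=0$, and we obtain $f\in\mathcal F$ with

$$\mathbb E_{D_0}f-\mathbb E_{D_1}f\ge\gamma.$$

*Step 2: separating all pairs.* Consider the game in which one player picks $f\in\mathcal F$, the other picks an unsatisfiable $\psi$ and a satisfiable $\varphi$, and the payoff is $f(\psi)-f(\varphi)$. A mixed strategy of the second player matters only through its two marginals. By Step 1 and the minimax theorem, some distribution on $\mathcal F$ has expected payoff at least $\gamma$ against every pair.

By Hoeffding's inequality and a union bound, there is a sample $f_1,\dots,f_r$ from this distribution, with $2/\gamma\le r\le\mathrm{poly}(s)$, whose average is within $\gamma/4$ of the mean on all $2^s$ formulas. Hence, for every such pair,

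$$\prod_{k=1}^r e^{f_k(\psi)}\ \ge\ e^{r\gamma/2}\prod_{k=1}^r e^{f_k(\varphi)}\ \ge\ 2\prod_{k=1}^r e^{f_k(\varphi)}.\tag{1}$$

*Step 3: counting.* Let $A$ use $b_1$ coins and let the score have $b_2$ binary places. Pad these polynomial quantities so that $2^{b_1+b_2}\tau$ is an integer. Then $2^{b_1+b_2}(P+\tau)$ is the size of an efficiently recognizable set. That set consists of $2^{b_1+b_2}\tau$ dummy strings, together with all pairs of a coin sequence and a nonnegative integer below $2^{b_2}$ times the resulting score.

Let $S_\varphi$ be the Cartesian product of these sets for $f_1(\varphi),\dots,f_r(\varphi)$. With the fixed arguments of the $f_k$ as advice, membership has a polynomial-size circuit. Let $K$ be the least $|S_\psi|$ over unsatisfiable $\psi$. By (1), every satisfiable $\varphi$ has $|S_\varphi|\le K/2$. The Goldwasser–Sipser protocol now places unsatisfiability in NP/poly, contradicting Conjecture 1. ■

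**One question per neuron.** For Lemma 1 to give tight bounds, almost every hidden neuron must carry its own hard question. The next construction lets all questions share a single checking neuron.

Let $R$ be a Boolean circuit with $m$ gates, input gates included, that has fan-in at most two and accepts at least one string $w$. Let $t_1,\dots,t_r$ be conjunctions of literals of $w$, let $c_1,\dots,c_r\in\{-1,1\}$, and let $\theta$ be an integer affine function of $w$. Define

$$g(y,w)=\sum_{i=1}^r c_i\,y_i\,t_i(w)-\theta(w).$$

Say that $y\in\{0,1\}^r$ *passes* if $\mathrm{step}(g(y,w))=\mathrm{step}(g(\mathbf 1,w))$ for every accepted $w$.

**Lemma 2.** In polynomial time one can build an MLP with one hidden layer, one output, and $O(m)$ inputs, whose output depends on every input. Its only negative weights are one for each $c_i=-1$. Either of the following can be arranged.

(a) The hidden neurons are $0,1,\dots,r$. The sufficient circuits are exactly the sets $\{0\}\cup y$ where $y$ passes.

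(b) There are $O(m)$ further hidden neurons, and all weights and biases are integers bounded by a polynomial in $m$, $r$, and the magnitudes of the coefficients of $\theta$. Every sufficient circuit meets $[r]$ in a passing set. Every passing set, together with all hidden neurons outside $[r]$, is sufficient.

*Proof.* Create a network input for each row of each gate's truth table, keeping only accepting rows for the output gate. An input gate has two rows, which represent its two literals. Impose two kinds of equations:

- For each gate, exactly one of its rows is selected.
- For each wire, the number of selected rows producing 1 at its source, plus the number reading 0 at its destination, equals one.

Write these $J=O(m)$ equations in $d=O(m)$ bits as $e_j(\mathbf x)=0$. Each $e_j$ is a sum of bits minus one. The solutions encode exactly the accepting computations of $R$. For the two versions, put

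$$E_{(a)}=\sum_{j=1}^J(d+1)^je_j,\qquad E_{(b)}=Jd\sum_{j=1}^J e_j+\sum_{j=1}^J\mathrm{relu}(e_j).$$

The first is the usual encoding of exact cover as a subset sum (Karp, 1972). It vanishes only if all $e_j$ do, since $|e_j|\le d$. In the second, the last sum lies in $[0,Jd)$. So $E_{(b)}=0$ forces both sums to vanish, and hence every $e_j$. In either version, $E$ is integer-valued and strictly increasing in every bit.

Add two inputs $x',x''$ and set $G=2E+x'+x''-1$. Then $G=0$ exactly when $E=0$ and $x'+x''=1$. Also $G(\mathbf 0)\le-1$.

Write $-\theta=\ell-\theta_0$, where $\ell$ is a nonnegative combination of literal bits, and put $K=r+\max\ell+|\theta_0|+1$. The network is as follows.

- Neuron $i\in[r]$ computes $t_i$ as the ReLU of one plus the sum of its literal bits minus their number. Its output weight is $c_i$.
- Neuron 0 computes $\ell$ plus $K$ times the linear part of $G$, omitting the constant and ReLU terms. All its coefficients are nonnegative. Its output weight is 1.
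- In version (b), further neurons compute $\mathrm{relu}(e_j)$, each with output weight $2K$.
- The output bias is $KG(\mathbf 0)-\theta_0$.

Suppose a circuit keeps $y\subseteq[r]$ and all hidden neurons outside $[r]$. Its output pre-activation is

$$KG+\Big(\sum_i c_iy_it_i+\ell-\theta_0\Big),$$

and the bracket has magnitude below $K$. If $G\ne0$, the sign of $G$ determines the output. If $G=0$, the input encodes an accepted $w$, and the output is $\mathrm{step}(g(y,w))$. Passing sets therefore give sufficient circuits.

Conversely, on inputs with $E=0$ the extra neurons of (b) are silent, so deleting them changes nothing there. On such an input with $x'=x''=1$, the network outputs 1, while any circuit lacking neuron 0 outputs 0. Thus a sufficient circuit contains neuron 0. The inputs with $G=0$ then force its intersection with $[r]$ to pass.

Finally, fix a solution of $E=0$. With $x'=x''=0$ the output is 0, and switching on any unselected row makes it 1. With $x'=x''=1$ the output is 1, and switching off any selected row makes it 0. The output therefore depends on every row. It also depends on at least one of $x',x''$, and by symmetry on both. ■

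## §4 Complexity-Theoretic Results

### §4.1 Optimal solutions

Our first result applies to any score, whether the method returns a circuit, a ranking of neurons, or a list of hypotheses.

**Theorem 1.** Assume Conjecture 1. Fix $\varepsilon,c>0$, a method $A$, a score, and distributions $\pi_n$ on subsets of $[n]$ with blind values $v_n\ge2^{-\mathrm{poly}(n)}$. For infinitely many $n$, there are a set $z$ in the support of $\pi_n$ and an excitatory $\mathcal M\in\mathcal S_\varepsilon$ with hidden neurons $0,\dots,n$ such that:

1. The sufficient circuits of $\mathcal M$ are exactly the supersets of $\{0\}\cup z$.
2. $\mathbb E\,\mathrm{sc}(z,A(\mathcal M))\le(1+n^{-c})\,v_n$.

*Proof.* Given $s$-bit formulas $\varphi_1,\dots,\varphi_n$, apply Lemma 2(a) to strings $w=(i,\varphi,a)$ consisting of an index, a formula, and an assignment. Let $R$ accept when $a$ satisfies $\varphi$. Let $t_i$ test that the first two fields equal $(i,\varphi_i)$. Take all $c_i=1$ and $\theta=1$.

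At most one $t_i$ is true on any string. There is an accepted string on which $t_i$ is true exactly when $\varphi_i$ is satisfiable. So $y$ passes exactly when it contains $z=\chi(\varphi_1,\dots,\varphi_n)$.

The network has $\mathrm{poly}(s,\log n)$ inputs. Taking $n=s^C$ for a large integer $C$ places it in $\mathcal S_\varepsilon$ for all large $s$. Now apply Lemma 1, with constant $Cc$, to the algorithm that builds this network and runs $A$. ■

For example, ask a method to label each of the neurons $1,\dots,n$ as needed or not. Under the uniform distribution, the fraction of correct labels has blind value $1/2$. So under Conjecture 1 no method guarantees expected accuracy $1/2+n^{-c}$. Because the error in Theorem 1 is relative, it also controls exponentially unlikely events.

**Theorem 2.** For 1-MGSC, a blind method guarantees probability $2^{-h}$ on all MLPs. Under Conjecture 1, for any $\varepsilon,c>0$, no method guarantees $(2+h^{-c})2^{-h}$, even on excitatory networks in $\mathcal S_\varepsilon$.

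*Proof.* The blind method returns a uniformly random circuit. For the other direction, use Theorem 1 with uniform $\pi_n$, constant $c+1$, and the score that is 1 for the answer $\{0\}\cup z$ and 0 otherwise. Its blind value is $2^{-n}=2\cdot2^{-h}$. ■

**Corollary 1.** Under Conjecture 1, no method that asks at most $h-2$ yes/no questions of an arbitrary oracle can guarantee probability $2/3$ of finding an inclusion-minimal sufficient circuit, even on excitatory networks in $\mathcal S_\varepsilon$.

*Proof.* In the networks of Theorem 1, the only inclusion-minimal sufficient circuit is the minimum one. Replace the oracle's answers by coin tosses, keeping the time and query bounds. This finds that circuit with probability at least $\frac23 2^{-(h-2)}=\frac83 2^{-h}$, contradicting the bound just proved for these networks. ■

Sufficiency is monotone in excitatory networks, because $\mathcal C\subseteq\mathcal C'$ implies $\mathcal C(\mathbf x)\le\mathcal C'(\mathbf x)\le\mathcal M(\mathbf x)$. The greedy procedure of Hadad et al. (2026) therefore succeeds there with $h$ verifier calls, which is optimal to within one call.

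### §4.2 Approximate solutions

A *checker* is an oracle that says whether a proposed circuit of the given network is sufficient.

**Theorem 3.** Fix $\rho\ge1$, $\varepsilon>0$, and a polynomial $q=q(h)\ge0$. For $\rho$-MGSC with $q$ checker calls, a blind method guarantees probability $\Omega((q+1)/B_\rho(h))$ on all MLPs. Under Conjecture 1, this is optimal within a constant factor depending only on $\rho$, even on networks in $\mathcal S_\varepsilon$ with one negative weight.

**Theorem 4.** Fix $\rho>1$ and $\varepsilon>0$. For $\rho$-MGSC on excitatory MLPs, without a checker, a blind method guarantees probability $(1+\lambda_\rho)^{-h}/\mathrm{poly}(h)$. Under Conjecture 1, this is optimal within a polynomial factor, even on excitatory networks in $\mathcal S_\varepsilon$.

A single inhibitory connection thus changes the optimal exponent (Table 1).

| Ratio $\rho$ | Arbitrary weights | Nonnegative weights |
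|---|---|---|
| 1 | $2^{-h}$ | $2^{-h}$ |
| 2 | $2^{-h}$ | $1.25^{-h}$ |
| 10 | $(1.384\ldots)^{-h}$ | $(1.038\ldots)^{-h}$ |

Table 1: Optimal worst-case success probabilities in polynomial time under Conjecture 1, up to polynomial factors.

*Proof of Theorem 3.* If the minimum size is at least $h/\rho$, the whole network is a valid answer. Otherwise a minimum circuit is among the $B_\rho(h)$ sets of size at most $h/\rho$. For $q=0$, toss a coin to choose between the whole network and a uniformly random such set. For $q\ge1$, check $q$ random such sets and return the smallest sufficient one, or the whole network if there is none. Sampling with fair coins loses at most a constant factor.

For the other direction, take $2n$ formulas $\varphi_1,\dots,\varphi_n,\psi_1,\dots,\psi_n$, with $n=s^C$ as before. The *label* of a pair $(\varphi,\psi)$ is the string $\varphi\psi$ followed by its bitwise complement. Distinct labels are incomparable as sets.

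A string $w$ now holds an index $i$, a $4s$-bit field $u$, an assignment $a$, and three type bits. The circuit $R$ requires $i\in[n]$, exactly one type bit, and the corresponding condition below.

| Type | Condition checked by $R$ | $g(y,w)$ |
|---|---|---|
| keep | $u$ labels a pair $(\varphi,\psi)$ and $a$ satisfies $\varphi$ | $y_it_i-1$ |
| drop | $u$ labels a pair $(\varphi,\psi)$ and $a$ satisfies $\psi$ | $y_it_i-y_{n+1}-1$ |
| tie | $u$ is all ones | $y_i-y_{n+1}$ |

To obtain the last column, let $t_i$, for $i\le n$, test that the index is $i$ and that $u$ contains the label of $(\varphi_i,\psi_i)$, and put $c_i=1$. Let $t_{n+1}$ be the negation of the keep bit, with $c_{n+1}=-1$. Let $\theta$ be one minus the tie bit.

Keep and drop strings with $t_i=0$ make $g$ negative for every $y$, so they impose nothing. The remaining strings impose exactly these conditions:

- $y_i=1$ whenever $\varphi_i$ is satisfiable;
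- $y_i\le y_{n+1}$ whenever $\psi_i$ is satisfiable;
- $y_i\ge y_{n+1}$ for every $i$.

Suppose the satisfiability pattern is $(z,\bar z)$. By Lemma 2(a), there are then exactly two sufficient circuits: $\{0\}\cup z$ and the whole network.

Let $\kappa=2$ be the number of counted neurons outside $[n]$, and put

$$Z=\{z\subseteq[n]:\rho(|z|+\kappa)<n\}.$$

For $z\in Z$, a valid answer has fewer than $n$ neurons, so its intersection with $[n]$ is $z$. Score an answer by whether this intersection is correct. Under the uniform distribution on patterns $(z,\bar z)$ with $z\in Z$, the blind value is $1/|Z|$. By Lemma 1, any method without a checker succeeds with probability at most $2/|Z|$ on networks of this family of infinitely many sizes.

We have $|Z|=\Omega(B_\rho(h))$. Enlarging the ground set from $n$ to $h=n+2$ multiplies the count by at most four. Raising the size limit to $h/\rho$ takes at most five increments. Each costs a constant factor, because $\binom n{k+1}\le\frac n{k+1}\binom nk$ and $k\ge n/\rho-3$.

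Finally, simulate a method with $q$ checker calls by answering "yes" only for the whole network. The simulation is correct until the method first asks about $\{0\}\cup z$. Return a random member of the list formed by its queries and its final answer. This loses a factor $O(q+1)$ and uses no checker. ■

*Proof of Theorem 4.* Write $\lambda=\lambda_\rho$. The blind method guesses the minimum size $k\in\{0,\dots,h\}$ and returns a uniformly random set of size $b=\min\{h,\lfloor\rho k\rfloor\}$. If the guess is right, monotonicity gives success probability at least $\binom bk/\binom hk$. This is 1 when $b=h$. Otherwise Stirling's formula gives $\binom bk\ge\lambda^{-k}/\mathrm{poly}(h)$, and the guarantee follows from $\binom hk\lambda^k\le(1+\lambda)^h$.

For the other direction, use the networks of Theorem 1, which have $\kappa=1$ counted neuron outside $[n]$. Choose $k$ to maximize $\binom nk\lambda^k$, so that this quantity is at least $(1+\lambda)^n/(n+1)$. Let $z$ be a uniformly random $k$-set. Give score 1 to answers that contain $z$ and have size at most $b=\lfloor\rho(k+\kappa)\rfloor$, and 0 to the rest. Every valid answer scores 1.

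Since $\binom bk\rho^{-k}(1-1/\rho)^{b-k}\le1$, we have $\binom bk\le\lambda^{-k}2^{O(\kappa)}$. The blind value is therefore at least $2^{-n}$ and at most

$$\binom bk\Big/\binom nk\le(n+1)\,2^{O(\kappa)}(1+\lambda)^{-n}.$$

Theorem 1 completes the proof. ■

**Small weights and the original size measure.** Neuron 0 above has exponentially large weights. Neither this nor our way of counting neurons affects the exponents.

**Theorem 5.** Let circuit size count all retained neurons, and allow inputs to be deleted. For $\rho$-MGSC, blind methods guarantee, up to polynomial factors, probability $2^{-H(\alpha)N}$ on all MLPs and, for $\rho>1$, $(1+\lambda_\rho)^{-N}$ on excitatory MLPs. Under Conjecture 1, no method improves either guarantee by a factor $2^{\delta N}$ with $\delta>0$. This holds even with one hidden layer, one output, and polynomially bounded integer weights and biases.

*Proof.* Run the same blind methods on all $N$ neurons. For the other direction, use Lemma 2(b) in both constructions, with $C$ large enough that $\kappa=N-n\le\sqrt n$.

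The network depends on every input, so a sufficient circuit retains them all. Its intersection with $[n]$ is therefore constrained as before, and the minimum size is at most $|z|+\kappa$. The same scores apply with this $\kappa$. In the first construction, $|Z|=2^{H(\alpha)N-o(N)}$. In the second, $2^{O(\kappa)}=2^{o(N)}$. Lemma 1 gives both claims. ■

### §4.3 Verifiers that return counterexamples

A verifier may also return an input on which a proposed circuit fails. Such inputs would reveal satisfying assignments in the networks above. A different family withstands this help, although it has polynomially many inputs and its hardness rests on different assumptions. Size again counts hidden neurons.

**Theorem 6.** Fix $\rho\ge1$. From a Boolean circuit $\Gamma$ with $\nu$ inputs, one can build in polynomial time an MLP with one hidden layer, one output, and $B_\rho(h)\le2^\nu\mathrm{poly}(\nu)$, such that:

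1. Given $\Gamma$, sufficiency can be decided, and a counterexample produced, in polynomial time.
2. If $\Gamma$ is satisfiable, every valid answer to $\rho$-MGSC yields a satisfying assignment in polynomial time.

*Proof.* Take the least $n$ for which $k=\min\{\lfloor n/2\rfloor,\lfloor n/\rho\rfloor-2\}$ is positive and $\binom nk\ge2^\nu$. Then $H(\alpha)n\le\nu+O(\log\nu)$. A $k$-subset of $[n]$ encodes an assignment through its lexicographic rank modulo $2^\nu$. Call it *good* if that assignment satisfies $\Gamma$.

Apply Lemma 2(a) to strings holding a set $T\subseteq[n]$ and four type bits, exactly one of which must be on. For $i\le n$, let $t_i$ indicate $i\in T$, with $c_i=1$. Let $t_{n+1}$ be the negation of the first type bit, with $c_{n+1}=-1$. The four types accept, respectively:

1. sets of size $n-k+1$, with $\theta=1$;
2. sets of size $k+1$, with $\theta=k+1$;
3. $k$-sets that are not good, with $\theta=k$;
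4. singletons, with $\theta=0$.

Type 1 forces $y$ to meet every $T$ of that size, so $|y\cap[n]|\ge k$. If $y_{n+1}=0$, types 2 and 3 forbid $T\subseteq y$. If $y_{n+1}=1$, type 4 forces $y=\mathbf 1$. Nothing else is imposed.

The sufficient circuits are thus the whole network and the sets $\{0\}\cup T$ with $T$ good. For any other circuit, either neuron 0 is missing or these cases identify a violated string. The proof of Lemma 2 then supplies a counterexample. Finally, $h=n+2>\rho(k+1)$, so the whole network is not a valid answer when a good set exists. ■

Exhaustive search solves $\rho$-MGSC with $B_\rho(h)$ verifier calls. Consider an algorithm that works with any correct counterexample-producing verifier for the given network, and fix $0<\delta<1$. Theorem 6 has two consequences.

- If it solves $\rho$-MGSC in time $B_\rho(h)^{1-\delta}$ times a polynomial in the input length, then satisfiability of arbitrary size-$m$ Boolean circuits can be decided in time $2^{(1-\delta)\nu}\mathrm{poly}(m)$.
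- If it runs in polynomial time and guarantees probability $B_\rho(h)^{-(1-\delta)}$, then circuit satisfiability has a one-sided polynomial-time algorithm with success probability $2^{-\beta\nu}$ for some $\beta<1$. Paturi and Pudlák (2010) show that this gives it deterministic circuits of size $2^{O(\nu^\mu\log^{1-\mu}m)}$ for some $\mu<1$.

### §4.4 Local queries

The results of Adolfi et al. (2024) are the same for the local and global queries. Success probability tells them apart.

**Theorem 7.** On single-output MLPs with $L$ hidden layers, the widest of which has $W$ neurons, a method solves MLSC with probability at least $2^{-(h-W)}\ge2^{-(1-1/L)h}$.

*Proof.* Define the *value* of a circuit as its output pre-activation on $\mathbf x$, negated if $\mathcal M(\mathbf x)=0$. A circuit whose value is at least that of a locally sufficient circuit is itself locally sufficient. Fix a minimum locally sufficient circuit $\mathcal C$. All its neurons have positive activation, since a silent neuron could be deleted.

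For hidden layer $j$, let $V_j(\mathbf a)$ be the value obtained from an activation vector $\mathbf a$ in that layer, with later layers restricted to $\mathcal C$. Let $U_j(\mathbf a)$ be the affine function obtained by replacing all later ReLUs with the identity. We claim that $V_j\ge U_j$ everywhere, with equality at the activations produced by $\mathcal C$.

For $j=L$ the two functions coincide. Assume the claim for some $j>1$. Each retained neuron of layer $j$ has a positive coefficient in $U_j$. Otherwise deleting it would not decrease $U_j$, and by the claim would not decrease the value, contradicting minimality. Now let $\mathbf p$ be the pre-activations that a vector $\mathbf a$ in layer $j-1$ induces in layer $j$, with zeros outside $\mathcal C$. Then

$$V_{j-1}(\mathbf a)=V_j(\mathrm{relu}(\mathbf p))\ge U_j(\mathrm{relu}(\mathbf p))\ge U_j(\mathbf p)=U_{j-1}(\mathbf a).$$

At the activations of $\mathcal C$, both inequalities are equalities. This proves the claim.

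The method guesses $\mathcal C$ outside a widest hidden layer $j$, and is right with probability $2^{-(h-W)}$. The guess determines $U_j$, as well as the activation each neuron of layer $j$ would have if retained. Sort these neurons in decreasing order of activation times coefficient in $U_j$. Test every prefix and return the shortest locally sufficient completion, if there is one.

On a correct guess, the prefix with as many neurons as $\mathcal C$ has in layer $j$ maximizes $U_j$ among sets of that size. By the claim, its value is at least that of $\mathcal C$. It therefore gives a minimum circuit. ■

## §5 Discussion

Under Conjecture 1, the worst-case benefit of full access for polynomial-time global circuit finding is now determined. For exact solutions it is a factor of at most $2+o(1)$ over coin tossing. Tolerating larger circuits can raise the success probability, but blind guessing gains essentially as much. For single-output networks, the local query offers a guarantee that the global query lacks: once the rest of a minimum circuit is known, the weights determine an optimal choice for an entire layer.

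These results have definite limits. Our networks are constructed rather than trained, and a neuron may matter only on very rare inputs. The bounds do not address agreement on a sampled dataset. Theorems 1–5 concern polynomial-time runs, and hence the number of independent restarts a heuristic needs. They do not give exponential lower bounds on the running time of arbitrary algorithms. Indeed, the formulas hidden in those networks can be decided by enumerating the inputs, in time subexponential in $h$. Our only lower bound on running time is the reduction in Theorem 6.

The optimal success probability for the local query remains open. In particular, we do not know whether the exponential advantage in Theorem 7 can be made independent of depth, or extended to networks with two outputs.
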